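\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ARC}{\mathcal{R}(\tilde{\mathcal{H}}_{|\mathcal{S}})}

\title{Contraction in Weight Space: A Short Proof of the Matching Bound\\
for Adversarial Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep neural network (DNN) that resists attacks on its training set need not
resist them on new data. \citet{xiao2024} proved that this robust generalization
gap obeys the same spectrally-normalized bound as the standard gap, with
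logarithmic dependence on width and dimension. Their proof introduces a new kind
of cover, estimates its size by Maurey sparsification, combines the layers by
induction, and ends with Dudley's entropy integral.

We give a proof of about one page that uses no cover. Once the layers are
rescaled, the weights lie in a single $\ell_1$ ball and the robust loss is
Lipschitz in their Euclidean norm. A contraction argument of \citet{maurer2016},
proved here in a few lines, then replaces the robust loss by a linear function of
the weights, and H\"older's inequality gives the bound. The theorem is recovered
under its original assumptions, with explicit constants and without the factor
$\ln n$ produced by the entropy integral.
\end{abstract}

\section{Introduction}
Small changes to an input can alter the prediction of a DNN
\citep{goodfellow2015}. Training on perturbed inputs is the usual defense
\citep{madry2018}, but much of the robustness gained on the training set can be
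lost at test time. \citet{khim2018} and \citet{yin2019} proposed to control this
loss by the \emph{adversarial Rademacher complexity} (ARC), the Rademacher
complexity of the worst-case loss over a perturbation set. The natural target is
the bound that \citet{bartlett2017} proved in the absence of an adversary. Earlier
bounds on the ARC of deep networks rest on covering numbers, and
Table~\ref{tab:proofs} sorts them by what is covered.

\begin{table}[htbp]\small\centering
\caption{Bounds on the ARC of DNNs. ``Matching'' means that the bound has the
form of the standard bound, with only logarithmic explicit dependence on width
and dimension.}
\label{tab:proofs}
\medskip
\begin{tabular}{cllcc}
\toprule
Type & Work & Method & Entropy integral & Matching\\
\midrule
I & \citet{xiao2022} & Cover of the weights & Needed & No\\
II & \citet{mustafa2022} & Cover of the perturbations & Needed & No\\
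III & \citet{xiao2024} & Uniform cover and Maurey's lemma & Needed & Yes\\
\midrule
 & This paper & Contraction in weight space & Not needed & Yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Type (I): Covering the Weights.} \citet{xiao2022} showed that nearby
weights have nearby robust losses, and covered each weight matrix. Their bound is
linear in the width.

\paragraph{Type (II): Covering the Perturbations.} \citet{mustafa2022}
discretized the perturbation set and applied standard covers to the enlarged
sample. This costs the square root of the input dimension.

\paragraph{Type (III): Uniform Covers.} \citet{xiao2024} removed both costs by
covering each layer uniformly over the inputs that it can receive. Their main
theorem is the one we reprove.

\subsection{Main Result}
We work in the setting of \citet{xiao2024}. Norms $\|\cdot\|_p$ of matrices are
entrywise, so $\|\cdot\|_2$ is the Frobenius norm, and $\|\cdot\|_\sigma$ is the
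spectral norm. Weights $W=(W_1,\dots,W_L)$ with $W_i\in\R^{m_i\times m_{i-1}}$
define the network
\[
f_W(x)=\sigma_L\bigl(W_L\,\sigma_{L-1}(W_{L-1}\cdots\sigma_1(W_1x)\cdots)\bigr).
\]
Here $m_0=d$ and $m_L=k$, and we put $\bar m=\max_{0\le i\le L}m_i$. Each
$\sigma_i:\R^{m_i}\to\R^{m_i}$ is $\rho_i$-Lipschitz and satisfies
$\sigma_i(0)=0$. For each label $y$, the loss $\ell(\cdot,y):\R^k\to[0,1]$ is
$\rho$-Lipschitz. All Lipschitz constants are Euclidean. Given positive numbers
$s_i$ and $a_i$, let
\[
\cW=\{W:\ \|W_i\|_\sigma\le s_i\text{ and }\|W_i\|_1\le a_i
\text{ for }i=1,\dots,L\}.
\]
The adversary may move $x$ to any point of an arbitrary nonempty set
$\cB(x)\subseteq\R^d$. We write the robust loss with a supremum, since we do not
need an optimal attack to exist. As usual, the robust losses and their uniform
deviations are taken to be measurable.

\begin{theorem}\label{thm:main}
Let $\cS=\{(x_j,y_j)\}_{j=1}^n$ be an i.i.d.\ sample from any distribution $\cD$
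on $\R^d\times\{1,\dots,k\}$, let
$\tilde B=\max_j\sup_{x'\in\cB(x_j)}\|x'\|_2$, and let $\delta\in(0,1)$. With
probability at least $1-\delta$, every $W\in\cW$ satisfies
\begin{multline*}
\E_{\cD}\sup_{x'\in\cB(x)}\ell(f_W(x'),y)
-\E_{\cS}\sup_{x'\in\cB(x)}\ell(f_W(x'),y)\\
\le 2\sqrt{\pi\ln(2\bar m^2)}\;
\frac{\tilde B\rho\prod_{i=1}^L\rho_is_i}{\sqrt n}
\biggl(\sum_{i=1}^L\frac{a_i^{2/3}}{s_i^{2/3}}\biggr)^{3/2}
+3\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{multline*}
\end{theorem}

This is Theorem~1 of \citet{xiao2024}, with explicit factors in place of
$\tilde{\mathcal O}$. As there, $\tilde B$ is measured on the sample alone. The
confidence term is the same one that their proof produces.

\paragraph{Magnitude of Adversarial Examples.} Suppose that $\|x_j\|_2\le B$ for
all $j$. An $\ell_p$ attack of radius $\varepsilon$ has
$\tilde B\le B+\max\{1,d^{1/2-1/p}\}\varepsilon$. The choice $\cB(x)=\{x\}$ gives
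the entrywise-$\ell_1$ bound in the first version of \citet{bartlett2017}.

\subsection{Technical Overview}
Write
\begin{equation}\label{eq:constants}
K=\tilde B\rho\prod_{i=1}^L\rho_is_i,\qquad
r_i=(a_i/s_i)^{2/3},\qquad R=\sum_{i=1}^Lr_i .
\end{equation}
We must show that the ARC is at most $KR^{3/2}/\sqrt n$ up to a logarithm. We
rescale each layer and regard the whole network as one vector. This vector has
$\ell_1$ norm at most $R$, and the robust loss of each training example is a
$K\sqrt R$-Lipschitz function of it. No other property of the network or of the
adversary is used.

A Lipschitz function multiplied by a random sign can be exchanged for a random
linear function without decreasing an expected supremum. We make this exchange
for each of the $n$ examples. What remains is the maximum of a linear function
over an $\ell_1$ ball. The factor $R^{3/2}$ is the radius $R$ times the $\sqrt R$
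in the Lipschitz constant.

\section{Covering Arguments and the Main Challenge}
\subsection{Preliminaries}
\paragraph{Adversarial Function Class.} Let
\[
\tilde h_W(x,y)=\sup_{x'\in\cB(x)}\ell(f_W(x'),y),\qquad
\tilde{\mathcal H}=\{\tilde h_W:W\in\cW\}.
\]

\begin{definition}[Adversarial Rademacher Complexity]
For independent uniform signs $\xi_1,\dots,\xi_n\in\{-1,1\}$, set
\[
\ARC=\frac1n\,\E_\xi\sup_{W\in\cW}\sum_{j=1}^n\xi_j\,\tilde h_W(x_j,y_j).
\]
\end{definition}

\subsection{Main Challenge in Adversarial Settings}\label{sec:challenge}
\citet{bartlett2017} proceed from the first layer to the last. At each layer they
cover the products $W_iX$, where the input matrix $X$ has been fixed by the
earlier layers. An adversary breaks this order, because the attack depends on all
the weights, and so $X$ changes with the matrix being approximated.
\citet{xiao2024} respond with covers that serve every possible $X$. Our proof
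never approximates a network, so this dependence does not arise.

\section{Rademacher Complexity of Adversarial Function Classes}\label{sec:arc}
Fix a sample $\cS$. We assume $\tilde B<\infty$, as otherwise there is nothing to
prove, and use the constants in \eqref{eq:constants}.

\subsection{Balanced Weights}
\begin{definition}[Balanced Weights]
For $W\in\cW$, let $\theta_i(W)=W_i/(s_i\sqrt{r_i})$. Let $\theta(W)\in\R^N$,
where $N=\sum_im_im_{i-1}$, list the entries of $\theta_1(W),\dots,\theta_L(W)$.
\end{definition}
The map $\theta$ is injective. Since $a_i/s_i=r_i^{3/2}$, we have
\begin{equation}\label{eq:radius}
\|\theta_i(W)\|_1\le r_i\qquad(i=1,\dots,L).
\end{equation}

\subsection{The Bound in Three Steps}
\paragraph{Step (I): Weight Perturbation.} The first lemma is the familiar
perturbation estimate \citep{neyshabur2018,xiao2022}, written in balanced weights.

\begin{lemma}[The Robust Loss Is Lipschitz]\label{lem:lip}
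For all $W,W'\in\cW$ and $j=1,\dots,n$,
\[
|\tilde h_W(x_j,y_j)-\tilde h_{W'}(x_j,y_j)|
\le K\sqrt R\,\|\theta(W)-\theta(W')\|_2 .
\]
\end{lemma}

\paragraph{Step (II): Contraction.} The second lemma is a special case of the
vector-contraction inequality of \citet{maurer2016}. The proof we give is his
argument, which extends one of \citet{meir2003}.

\begin{lemma}[From Lipschitz to Linear]\label{lem:contract}
Let $T\subset\R^N$ be nonempty and bounded, let $F_1,\dots,F_n:T\to\R$ be
$\lambda$-Lipschitz, and let $g$ be a standard Gaussian vector in $\R^N$. Then
\[
\E\sup_{t\in T}\sum_{j=1}^n\xi_jF_j(t)
\le\lambda\sqrt{\pi n/2}\;\E\sup_{t\in T}\langle g,t\rangle .
\]
\end{lemma}

\paragraph{Step (III): H\"older's Inequality.} The two lemmas leave a linear
problem, which is controlled by \eqref{eq:radius}.

\begin{theorem}\label{thm:arc}
$\displaystyle \ARC\le KR^{3/2}\sqrt{\pi\ln(2\bar m^2)/n}$.
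\end{theorem}

\subsection{Proof of Lemma~\ref{lem:lip}}
Fix $x'\in\cB(x_j)$. For weights in $\cW$, the layer $u\mapsto\sigma_l(W_lu)$ is
$\rho_ls_l$-Lipschitz and maps $0$ to $0$. Suppose first that $W$ and $W'$ differ
only in layer $i$. On input $x'$, both networks feed the same vector $u$ to that
layer, and $\|u\|_2\le\tilde B\prod_{l<i}\rho_ls_l$. The two outputs of the layer
differ by at most $\rho_i\|W_i-W_i'\|_2\|u\|_2$. The later layers and the loss
multiply this distance by at most $\rho\prod_{l>i}\rho_ls_l$. Hence the two losses
at $x'$ differ by at most $K\|W_i-W_i'\|_2/s_i$.

For general $W,W'\in\cW$, change one layer at a time and add these bounds. The
intermediate networks lie in $\cW$ because it is a product set. The resulting
bound does not depend on $x'$, and $|\sup p-\sup q|\le\sup|p-q|$ for bounded
functions $p,q$. Therefore
\[
|\tilde h_W(x_j,y_j)-\tilde h_{W'}(x_j,y_j)|
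\le K\sum_{i=1}^L\frac{\|W_i-W_i'\|_2}{s_i}
=K\sum_{i=1}^L\sqrt{r_i}\,\|\theta_i(W)-\theta_i(W')\|_2 .
\]
By Cauchy--Schwarz, the last sum is at most
$\sqrt R\,\|\theta(W)-\theta(W')\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}
Put $c=\lambda\sqrt{\pi/2}$. Since $\langle g,v\rangle$ is a centered normal
variable with variance $\|v\|_2^2$, we have
$\E|\langle cg,v\rangle|=\lambda\|v\|_2$. Thus, for every $j$ and every bounded
function $A:T\to\R$,
\begin{align*}
2\,\E\sup_t\,[A(t)+\xi_jF_j(t)]
&=\sup_{t,t'}\,[A(t)+A(t')+F_j(t)-F_j(t')]\\
&\le\sup_{t,t'}\,\E\,[A(t)+A(t')+|\langle cg,t-t'\rangle|]\\
&\le\E\sup_{t,t'}\,[A(t)+A(t')+\langle cg,t-t'\rangle]\\
&=2\,\E\sup_t\,[A(t)+\langle cg,t\rangle].
\end{align*}
The first line sums over the two values of $\xi_j$, and the second is the
Lipschitz condition. The third moves the supremum inside the expectation, where
the absolute value can be dropped by swapping $t$ and $t'$. The fourth splits the
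supremum and uses that $-g$ has the law of $g$. Because $T$ is bounded, these
suprema are Lipschitz in $g$ and hence integrable.

Let $g_1,\dots,g_n$ be independent copies of $g$, independent of the signs. For
$j=1,\dots,n$ in turn, condition on all variables except $\xi_j$ and $g_j$, and
apply the inequality with
$A(t)=\sum_{l<j}\langle cg_l,t\rangle+\sum_{l>j}\xi_lF_l(t)$. This replaces
$\xi_jF_j(t)$ by $\langle cg_j,t\rangle$. After $n$ replacements,
\[
\E\sup_t\sum_{j=1}^n\xi_jF_j(t)\le c\,\E\sup_t\,\langle g_1+\dots+g_n,t\rangle ,
\]
and $g_1+\dots+g_n$ has the law of $\sqrt n\,g$. \qed

\subsection{Proof of Theorem~\ref{thm:arc}}
By Lemma~\ref{lem:lip}, we may apply Lemma~\ref{lem:contract} with
$T=\theta(\cW)$, $F_j(\theta(W))=\tilde h_W(x_j,y_j)$ and $\lambda=K\sqrt R$.
Split $g$ into blocks $G_1,\dots,G_L$, one for each layer. H\"older's inequality
and \eqref{eq:radius} give
\[
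\ARC\le K\sqrt{\frac{\pi R}{2n}}\;
\E\sup_{W\in\cW}\sum_{i=1}^L\langle G_i,\theta_i(W)\rangle
\le K\sqrt{\frac{\pi R}{2n}}\,\sum_{i=1}^Lr_i\,\E\|G_i\|_\infty .
\]
Now $\|G_i\|_\infty$ is the maximum of at most $2\bar m^2$ standard normal
variables, namely the entries of $G_i$ and their negatives. Let
$\tau=\sqrt{2\ln(2\bar m^2)}$. Using Jensen's inequality and then bounding the
maximum by the sum,
\[
e^{\tau\E\|G_i\|_\infty}\le\E\,e^{\tau\|G_i\|_\infty}
\le2\bar m^2e^{\tau^2/2}=e^{\tau^2}.
\]
So $\E\|G_i\|_\infty\le\tau$, and $\ARC\le K\sqrt{\pi R/(2n)}\,R\tau$, which is
the claim. \qed

\section{Adversarially Robust Generalization}
The only result we use without proof is the textbook passage from Rademacher
complexity to generalization. It holds for any class of $[0,1]$-valued functions,
and \citet{xiao2024} quote it at the same point.

\begin{lemma}[{\citealp[Theorem~3.3]{mohri2018}}]\label{lem:gen}
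Let $\mathcal G$ be a class of functions with values in $[0,1]$, and let
$z,z_1,\dots,z_n$ be i.i.d. For $\delta\in(0,1)$, with probability at least
$1-\delta$ over $z_1,\dots,z_n$, every $h\in\mathcal G$ satisfies
\[
\E h(z)-\frac1n\sum_{j=1}^nh(z_j)
\le\frac2n\,\E_\xi\sup_{h'\in\mathcal G}\sum_{j=1}^n\xi_jh'(z_j)
+3\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mathcal G=\tilde{\mathcal H}$ in Lemma~\ref{lem:gen}. The first term on the
right is $2\ARC$, and Theorem~\ref{thm:arc} bounds it for every sample.
\end{proof}

\paragraph{Margin Bounds.} Let $k\ge2$, $\gamma>0$ and
$M(u,y)=u_y-\max_{y'\ne y}u_{y'}$. The ramp loss
$\ell(u,y)=\min\{1,\max\{0,1-M(u,y)/\gamma\}\}$ is $(2/\gamma)$-Lipschitz and lies
between the indicators of $\{M\le0\}$ and $\{M\le\gamma\}$. Both comparisons
survive the supremum over $\cB(x)$. Hence the right-hand side of
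Theorem~\ref{thm:main}, with $\rho=2/\gamma$, also bounds
\[
\mathbb P_{\cD}\bigl\{\exists x'\in\cB(x):M(f_W(x'),y)\le0\bigr\}
-\mathbb P_{\cS}\bigl\{\exists x'\in\cB(x):M(f_W(x'),y)\le\gamma\bigr\}.
\]

\subsection{Comparison with Existing Proofs}
The proof of \citet{xiao2024} shares two ingredients with ours. One is
Lemma~\ref{lem:gen}. The other is the propagation of an error through the layers
and through the maximum, which is our Lemma~\ref{lem:lip}. Their intermediate
adversarial example plays the role of $|\sup p-\sup q|\le\sup|p-q|$. Beyond these,
they need the notion of a uniform cover, Maurey's lemma with a count of sparse
matrices, the assembly of a cover for the whole class, and Dudley's theorem.
Maurey's lemma and Dudley's theorem are quoted there without proof. All four items
are replaced here by Lemma~\ref{lem:contract} and the estimate of
$\E\|G_i\|_\infty$, both proved above. Their choice of a radius for each layer
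corresponds to our choice of $r_i$.

The shortest alternative that we can assemble from the literature joins the
weight-space reduction of \citet{xiao2022} to operator-norm covers of $\ell_1$
balls, as used by \citet{wei2020}. It dispenses with uniform covers. It still needs
a perturbation bound like Lemma~\ref{lem:lip}, followed by an entropy estimate, a
product cover and chaining.

Both covering routes bound the entropy at scale $\epsilon$ by a multiple of
$\epsilon^{-2}$. Dudley's integral then has the form $\int d\epsilon/\epsilon$ and
must be truncated, which costs a factor of order $\ln n$.
Theorem~\ref{thm:main} has no such factor.

\section{Related Work}
\paragraph{Robust Generalization.} \citet{khim2018}, \citet{yin2019} and
\citet{awasthi2020} treat linear models, shallow networks or surrogate losses. The
stability of the robust loss under changes of the weights underlies
\citet{xiao2022} and the PAC-Bayesian analysis of \citet{xiao2023}. Earlier,
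\citet{wei2020} showed that their all-layer margin is Lipschitz in the layers,
with the layerwise distances combined in a Euclidean norm. They covered the layers
to obtain robust classification bounds that already feature entrywise $\ell_1$
norms and the exponent $2/3$. Step~(I) belongs to this line of work.

\paragraph{Contraction Inequalities.} Lemma~\ref{lem:contract} is not new. Besides
being a case of the inequality of \citet{maurer2016}, it follows from Slepian-type
comparison, a method used by \citet{bartlett2002}. Maurer's own examples include
losses with an inner minimum. For $\ell_1$-penalized nonlinear models,
\citet{vandegeer2012} obtained the scale $\sqrt{(\ln N)/n}$ by generic chaining.
Our contribution is to apply contraction once, to the balanced weights of the whole
network, and to show that this alone gives the matching ARC bound. We are not aware
of an earlier proof of the bound by this route.

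\paragraph{Other Norms.} Without an adversary, bounds are also known for the
$(2,1)$-norm \citep{bartlett2017} and for Frobenius norms
\citep{golowich2018,shamir2026}. Like the theorem of \citet{xiao2024},
Theorem~\ref{thm:main} concerns the entrywise $\ell_1$ norm, and we make no claim
about robust versions of those results.

\section{Conclusion}
The matching bound for ARC follows from two facts about the balanced weights: they
lie in an $\ell_1$ ball, and the robust loss is Lipschitz in them. The adversary
leaves the first fact untouched and affects the second only through $\tilde B$.
This is why the robust and standard bounds have the same form.

\end{document}
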